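# The Worst-Case Cost of Splitting a System of Nonlinear Equations: One Fixed Free Equation versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several filter methods solve a square system $c(x)=0$ by keeping some equations as constraints, moving the others into an objective, and revising this partition as they go. We determine when uniform independence of the constraint gradients makes a true root cheap to find. We consider systems on $\mathbb R^n$ with $\|c(x)-x\|\le1$ and an $L$-Lipschitz Jacobian. Let $\mu\le 1$ bound the smallest singular value of the constraint Jacobian from below, and put $\kappa=(1+L)/\mu^2$. If the same $n-1$ equations can serve as constraints everywhere, a deterministic algorithm reaches $\|c\|\le\varepsilon$ with $O(\kappa\log(2/\varepsilon)(\kappa+\log(2/\varepsilon)))$ evaluations in any dimension. Suppose instead that two or more equations may leave the constraints, even one at a time. Then, for large $n$, for $\kappa$ at least a fixed power of $n$, and for $\varepsilon=1/\kappa$, every randomized method needs $\kappa^{\Omega(n)}$ evaluations in the worst case. This matches exhaustive search up to the constant in the exponent. It remains true when, at every point, all but one of the $n$ sets of $n-1$ gradients are uniformly independent.

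## 1. Introduction

We study the square system

$$c(x)=0,\qquad c:\mathbb R^n\to\mathbb R^n, \tag{1.1}$$

whose Jacobian is denoted by $J(x)$. Norms are Euclidean. An *evaluation* returns $c(x)$ and $J(x)$, and an *$\varepsilon$-root* is a point with $\|c(x)\|\le\varepsilon$.

Newton's method with a line search can converge to a point where $J$ is singular and which is not even stationary for $\|c\|^2$ [1, 2]. One response uses the filter of Fletcher and Leyffer [3]. The indices are divided into two groups $S_1$ and $S_2$, and (1.1) is replaced by

$$\min\ \sum_{i\in S_1}c_i^2(x)\qquad\text{s.t.}\qquad c_j(x)=0,\quad j\in S_2; \tag{1.2}$$

see [4–6]. Jin and Wang [7] combine this splitting with a nonmonotone line search and revise the partition only at certain iterations. The attraction of (1.2) is that its steps need only the *constraint* gradients to be independent, and a bad partition can be exchanged for a good one. However, the convergence theorems of [7] allow the limit to be a locally infeasible point. They promise a root only when all the gradients are independent.

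This raises the question of whether independent constraint gradients suffice for finding a root efficiently, and whether the freedom to repartition matters. Call a partition *$\mu$-regular at $x$* if

$$\|J_{S_2}(x)^T\lambda\|\ge\mu\|\lambda\|\quad\text{for all }\lambda,$$

where $J_{S_2}$ consists of the rows indexed by $S_2$. To make sure that a root exists, we work mainly with systems satisfying

$$\|c(x)-x\|\le1,\qquad\|J(x)-J(y)\|\le L\|x-y\|\qquad(x,y\in\mathbb R^n). \tag{1.3}$$

Up to scaling, these are the fixed point equations of bounded maps with Lipschitz derivative. Brouwer's theorem gives a root in the unit ball. We take $0<\mu\le1$ and set $\kappa=(1+L)/\mu^2$.

Two extreme cases are understood. If $S_1=\emptyset$ is regular everywhere, gradient and Gauss–Newton methods have global polynomial bounds [8, 9]. With no rank assumption, computing a Brouwer fixed point takes exponentially many evaluations [10].

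In this paper we locate the boundary between these cases. Let $\mathcal P$ be any nonempty family of permitted objective groups, and assume that at each point some $S_1\in\mathcal P$ gives a $\mu$-regular partition.

- If the members of $\mathcal P$ contain at most one index altogether, then $O(\kappa\log(2/\varepsilon)(\kappa+\log(2/\varepsilon)))$ evaluations give an $\varepsilon$-root (Theorem 3.3). The Jacobian may be singular, and the path of the Newton homotopy [11] may be exponentially long.
- Otherwise the worst-case cost is $\kappa^{\Theta(n)}$, for large $n$, $\kappa$ at least a fixed power of $n$, and $\varepsilon=1/\kappa$ (Theorem 4.5 and Corollary 4.6).

Thus one equation can be exempted from regularity at polynomial cost, provided that it is always the same equation. A choice between $S_1=\{1\}$ and $S_1=\{2\}$ already admits systems that need exponentially many evaluations.

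Several ingredients have precedents. Bisection over the initial points of a flow is used to compute mountain passes [12] and in edge tracking [13]. Hollender, Lawrence, and Segal-Halevi [14] obtain fast root finding by nested bisection and related arguments, under coordinatewise monotonicity assumptions. Boumal, Criscitiello, and Rebjock [15] show that the end-point map of the gradient flow of a smooth Polyak–Łojasiewicz function is a fiber bundle over its minimizers. Our algorithm uses a discrete version of that map with an explicit Lipschitz bound. The lower bound is a reduction from Sperner's problem [16, 17]. It uses corrugations in the spirit of Whitney [18] and Gromov [19], and the square-root parametrization of closed plane curves from [20]. Its main new component is a globally regular system with an exponentially long solution curve.

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 proves the lower bound. Section 5 gives examples and open questions.

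## 2. A Bisection–Restoration Algorithm

Take $S_1=\{1\}$ and write $G=(c_2,\dots,c_n)$. When the partition is regular, the feasible set $G=0$ is a curve, and we seek a zero of $c_1$ on it. We neither follow this curve nor minimize $c_1^2$. We bisect a straight segment of generally infeasible points, and judge each point by the sign of $c_1$ after feasibility has been restored.

The input consists of two points $a,b$ and positive constants $M,L,\Delta,\mu,\varepsilon$ with $\varepsilon\le\min\{\Delta,M\|a-b\|\}$. Put

$$t=\frac1{M^2+L\Delta},\qquad K=\frac{M^2+L\Delta}{\mu^2},$$

$$N_1=\Big\lceil2K\ln\frac{2\Delta}\varepsilon\Big\rceil,\qquad N_2=\Big\lceil\frac{3L\Delta}{\mu^2}+\log_2\frac{2M\|a-b\|}\varepsilon\Big\rceil. \tag{2.1}$$

*Algorithm 2.1.*

*Step 1.* Compute $\pi(a)$ and $\pi(b)$ by the restoration algorithm below.

*Step 2.* Compute $\pi(x)$ for $x=(a+b)/2$. If $c_1(\pi(x))\le0$, replace $a$ by $x$. Otherwise replace $b$ by $x$.

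*Step 3.* Repeat Step 2 until it has been performed $N_2$ times. Return $\pi(b)$.

*Restoration Algorithm.*

*Step R1.* Set $x^0=x$ and $j=0$.

*Step R2.* Compute $d^j=DG(x^j)^TG(x^j)$. If $\|d^j\|<\mu\|G(x^j)\|$, stop Algorithm 2.1 and report *failure* at $x^j$.

*Step R3.* Set $x^{j+1}=x^j-td^j$ and increase $j$ by one. If $j<N_1$, go to Step R2. Otherwise return $\pi(x)=x^{N_1}$.

The step size is fixed on purpose, since backtracking could make $\pi$ discontinuous.

## 3. Global Convergence of the Algorithm

We first analyze the algorithm without (1.3). Here $a$ and $b$ are the initial endpoints.

*Assumptions.*

(A1) $\|G(x)\|\le\Delta$ on the segment $[a,b]$.

(A2) On the convex set $X$ of points within distance $3\Delta/\mu$ of $[a,b]$, the Jacobian is $L$-Lipschitz and $\|J\|\le M$, where $M\ge\mu$.

(A3) If Step 1 does not fail, then $c_1(\pi(a))\le0\le c_1(\pi(b))$.

Assumption (A3) holds, for instance, if $G(a)=G(b)=0$ and $c_1(a)\le0\le c_1(b)$.

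**Lemma 3.1.** *Assume (A1) and (A2). Every restoration started on $[a,b]$ stays in $X$. If the restorations from $x,x'\in[a,b]$ do not fail, then*

$$\|G(\pi(x))\|\le\frac\varepsilon2,\qquad\|\pi(x)-x\|\le\frac{2\Delta}\mu,\qquad\|\pi(x)-\pi(x')\|\le e^{2L\Delta/\mu^2}\|x-x'\|. \tag{3.1}$$

*Proof.* For $u,u'\in X$, let $\bar A$ be the mean of $DG$ over $[u,u']$. Then $G(u)-G(u')=\bar A(u-u')$ and $\|\bar A\|\le M$. Moreover, $\bar A$ differs from each of $DG(u)$ and $DG(u')$ by at most $L\|u-u'\|/2$.

Write $\theta_j=\|G(x^j)\|$. We show by induction that $\theta_j\le\Delta$ and $\|x^j-x\|\le2(\theta_0-\theta_j)/\mu$. Given these bounds, the next step has length at most $tM\Delta\le\Delta/\mu$, so $x^{j+1}\in X$. Using $\bar A$ on $[x^j,x^{j+1}]$ gives

$$\theta_{j+1}^2\le\theta_j^2-2t\|d^j\|^2+t^2(L\theta_j+M^2)\|d^j\|^2\le\theta_j^2-t\|d^j\|^2.$$

Since $\|d^j\|\ge\mu\theta_j$, it follows that

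$$\theta_{j+1}^2\le(1-1/K)\theta_j^2,\qquad t\|d^j\|\le\frac2\mu(\theta_j-\theta_{j+1}).$$

This completes the induction and proves the first two bounds in (3.1).

Now let $u,u'$ be the $j$th iterates from $x,x'$. We have

$$DG(u)^TG(u)-DG(u')^TG(u')=\bar A^T\bar A(u-u')+(DG(u)-\bar A)^TG(u)-(DG(u')-\bar A)^TG(u').$$

As $\|I-t\bar A^T\bar A\|\le1$, step $j$ multiplies $\|u-u'\|$ by at most $1+tL\Delta(1-1/K)^{j/2}$. Finally, $\sum_{j\ge0}(1-1/K)^{j/2}\le2K$ and $tK=\mu^{-2}$. The product of the factors is therefore at most $e^{2L\Delta/\mu^2}$. □

**Theorem 3.2.** *Under (A1)–(A3), Algorithm 2.1 uses at most $(N_1+1)(N_2+2)$ evaluations. It either returns an $\varepsilon$-root or reports a point of $X$ where $\|DG^TG\|<\mu\|G\|$. The second outcome is impossible if $S_1=\{1\}$ is $\mu$-regular throughout $X$.*

*Proof.* Suppose that no restoration fails. Step 2 preserves the inequalities in (A3). By (2.1) and (3.1), the final endpoints $a',b'$ satisfy

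$$0\le c_1(\pi(b'))\le c_1(\pi(b'))-c_1(\pi(a'))\le Me^{2L\Delta/\mu^2}2^{-N_2}\|a-b\|\le\frac\varepsilon2.$$

Also $\|G(\pi(b'))\|\le\varepsilon/2$, so $\pi(b')$ is an $\varepsilon$-root. The other assertions are immediate. □

The Lipschitz bound for $\pi$ is exponential, but bisection pays only its logarithm. Spurious stationary points of (1.2) play no role. Under (1.3), suitable endpoints are available without any search.

**Theorem 3.3.** *Let $c$ satisfy (1.3) and let $0<\varepsilon\le1$. Suppose that, for a given index $i$, the partition with $S_1=\{i\}$ is $\mu$-regular at every point. Then Algorithm 2.1, given $L$ and $\mu$, finds an $\varepsilon$-root with*

$$O\Big(\kappa\log\frac2\varepsilon\,\Big(\kappa+\log\frac2\varepsilon\Big)\Big)$$

*evaluations, where the implied constant is absolute. In place of regularity, it suffices that $G=c_{S_2}$ satisfy $\|DG^TG\|\ge\mu\|G\|$ everywhere.*

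*Proof.* We may take $i=1$. Put $f(x)=c(x)-x$. For a unit vector $v$ and $r>0$, Taylor's formula for $f(x+rv)-f(x-rv)$ gives $\|Df(x)v\|\le1/r+Lr/2$. Optimizing over $r$ yields

$$\|J(x)\|\le M:=1+\sqrt{2L},\qquad M^2\le3(1+L). \tag{3.2}$$

Choose $b=-a=(1+2/\mu)e_1$. On $[a,b]$ the last $n-1$ coordinates vanish, so (A1) holds with $\Delta=1$. By (3.1), the first coordinate of $\pi(b)$ is at least $1$. Hence $c_1(\pi(b))\ge0$ by (1.3), and in the same way $c_1(\pi(a))\le0$.

Theorem 3.2 now applies, and failure is excluded. We have $K\le4\kappa$, $L\Delta/\mu^2\le\kappa$, and $M\|a-b\|=O(\sqrt\kappa)$. Substitution in (2.1) gives the bound. □

If $i$ is unknown, all $n$ choices can be tried.

## 4. A Lower Bound for Changing Partitions

We construct $n-2$ regular equations whose solution surface carries an exponentially large Sperner problem. The remaining two equations encode that problem, and are corrugated so that their derivative along the level surfaces of the others never vanishes. A linear mixing then makes almost every partition regular.

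Fix integers $2\le m\le q$ with $q\ge3$. Call a quantity *moderate* if it is at most $q^p$ for an absolute constant $p$. Identify $\mathbb C$ with $\mathbb R^2$. Fix a piecewise polynomial $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put

$$\nu(z)=\big(1-\chi(4|z|-1)\big)\,z/|z|,\qquad\nu(0)=0.$$

Then $\nu$ is $C^2$ with bounded derivatives, $|\nu|\le1$, and $\nu(z)=z/|z|$ for $|z|\ge1/2$.

For $y=(s,z_1,\dots,z_m)\in\mathbb R\times\mathbb C^m$, let $\zeta_0=e^{\mathrm is}$ and $\zeta_j=\nu(z_j)$. For $j=1,\dots,m$, define successively

$$a_j=32m\sum_{l<j}|w_l|^2-2m+j,\qquad\alpha_j=\chi(a_j),\qquad w_j=z_j-\alpha_j\zeta_{j-1}^q. \tag{4.1}$$

The zero set of $w=(w_1,\dots,w_m)$ is the curve $z_j=e^{\mathrm iq^js}$. As the residual grows, the gates $\alpha_j$ switch off the links of this chain, starting from the last.

Let $U_l$ be the open set where $|z_r-\zeta_{r-1}^q|<1/2$ for $r=1,\dots,l$, with $U_0$ the whole space. On $U_l$ we have, inductively, $|z_r|>1/2$ and $|\zeta_r|=1$. There we define

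$$\varphi_0=s,\qquad\eta_r=\operatorname{Arg}(z_r\zeta_{r-1}^{-q})\in(-\pi/6,\pi/6),\qquad\varphi_r=q\varphi_{r-1}+\eta_r.$$

For $r\ge1$, $\varphi_r$ is a smooth branch of $\arg z_r$. Its first two derivatives are therefore bounded by an absolute constant.

Note that $a_1<0$ and $a_{j+1}\ge a_j+1$. If $a_j\le1$, then $\alpha_l=1$ and $|w_l|\le1/4$ for all $l<j$. Thus

$$a_j\le1\quad\Longrightarrow\quad y\in U_{j-1}\ \text{ and }\ |z_l|\ge3/4\ \text{ for }1\le l<j. \tag{4.2}$$

The *level* of $y$ is the largest $k\le m$ with $a_k<1$. For $j<k$, the gate $\alpha_j$ equals $1$ near $y$. For $j>k$, it vanishes at $y$ together with its first two derivatives. So at most one gate is in transition at any point, which prevents derivatives from accumulating along the chain.

Write $\Phi=\varphi_{m-1}$. The definitions give

$$|q^{1-m}\Phi-s|\le1\ \text{ on }U_{m-1},\qquad\|w\|\le1/6\ \Longrightarrow\ a_m<0. \tag{4.3}$$

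**Lemma 4.1.** *The maps $w$ and $\alpha_j$ are $C^2$ with moderate first and second derivatives, and $\|w-z\|\le\sqrt m$. At every point, $Dw$ has a right inverse of moderate norm. At a point of level $k$, there is $v\in\ker Dw$ of moderate norm such that*

$$D\alpha_j\,v=0\ \text{ for all }j,\qquad 0<D\varphi_j\,v\le1\ \text{ for }j<k,\qquad D\varphi_{k-1}v=1,$$

*and $D\varphi_{k-2}v\ge3/(4q)$ if $k\ge2$.*

*Proof.* Smoothness and the bound on $w-z$ follow from (4.1). Fix a point of level $k$. For $j<k$ we have $w_j=z_j-\zeta_{j-1}^q$ nearby and $|w_j|\le1/4$. Hence these $w_j$, and then $a_k$, $\alpha_k$, and $w_k$, have moderate first and second derivatives there. For $j>k$, $w_j$ agrees with $z_j$ to second order. This proves the derivative bounds.

Let dots denote variations. The equation $Dw\,\dot y=\dot w$ reads

$$\begin{aligned}
\dot z_j&=\dot w_j+\mathrm iq\zeta_{j-1}^q\dot\varphi_{j-1}&&(j<k),\\
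\dot z_k&=\dot w_k+\mathrm iq\alpha_k\zeta_{k-1}^q\dot\varphi_{k-1}+64m\,\chi'(a_k)\,\zeta_{k-1}^q\sum_{l<k}\operatorname{Re}(\bar w_l\dot w_l),\\
\dot z_j&=\dot w_j&&(j>k).
\end{aligned}\tag{4.4}$$

Here $\dot\varphi_0=\dot s$, and $\dot\varphi_j=\operatorname{Im}(\dot z_j/z_j)$ for $1\le j<k$. Given the first line of (4.4), the latter relations are equivalent to

$$\dot\varphi_j=\omega_j\dot\varphi_{j-1}+\operatorname{Im}\frac{\dot w_j}{z_j},\qquad\omega_j=q\operatorname{Re}\Big(1-\frac{w_j}{z_j}\Big)\in\Big[\frac{2q}3,\frac{4q}3\Big]. \tag{4.5}$$

We may prescribe $\dot\varphi_{k-1}$, solve (4.5) *backwards* down to $\dot\varphi_0=\dot s$, and then define $\dot z$ by (4.4). Since $\omega_j\ge2$,

$$|\dot\varphi_{j-1}|\le|\dot\varphi_j|/2+|\dot w_j|.$$

The choice $\dot\varphi_{k-1}=0$ gives $|\dot\varphi_j|\le2\|\dot w\|$ for all $j<k$, and hence a right inverse of moderate norm. The choice $\dot w=0$, $\dot\varphi_{k-1}=1$ gives $v$. We have $D\alpha_j\,v=0$ because each $\alpha_j$ is a function of $w$. □

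We next need a bounded plane-valued map that keeps moving along every level curve of $w$. A circle is unsuitable, because its winding number cannot be multiplied by $q$ through immersed curves. We use a curve of rotation number zero.

**Lemma 4.2.** *There is a $C^2$ map $W:\mathbb R\times\mathbb C^m\to\mathbb C$, with moderate first and second derivatives, such that $|W|\le16q$ and $|DW\,v|\ge3/(4q)$ everywhere. Here $v$ is the vector of Lemma 4.1.*

*Proof.* For $0\le\tau\le1$, put

$$b_\tau(r)=\sqrt2\Big(\cos\frac{\pi\tau}2\cos r+\sin\frac{\pi\tau}2\cos qr\Big),\qquad H_\tau(\psi)=\big(1+(q-1)\tau\big)\int_0^\psi\big(1+\mathrm ib_\tau(r)\big)^2dr.$$

The function $b_\tau$ has mean $0$ and mean square $1$, so $H_\tau$ is $2\pi$-periodic. Since $|b_\tau|\le2$, we get $|H_\tau|\le5\pi q\le16q$. Also $|\partial_\psi H_\tau|\ge1$, and the first two derivatives in $(\tau,\psi)$ are moderate. With $E=H_0$, we have $H_1(\psi)=E(q\psi)$.

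Define

$$W=E(s)+\sum_{j=2}^m\Big[H_{\alpha_j}\Big(\varphi_{j-2}+\frac{\alpha_j\eta_{j-1}}q\Big)-E(\varphi_{j-2})\Big],$$

where the $j$th bracket is taken to be zero outside $U_{j-1}$. It vanishes on the open set $\{a_j>1\}$. By (4.2), this set and $U_{j-1}$ cover the space, so $W$ is $C^2$. Where $\alpha_j=1$, the bracket equals $E(\varphi_{j-1})-E(\varphi_{j-2})$.

Fix a point of level $k$. The brackets with $j<k$ telescope nearby, and those with $j>k$ vanish there to second order. Thus $W$ agrees to second order with $E(s)$ if $k=1$. If $k\ge2$, it agrees to second order with $H_{\alpha_k}(\psi)$, where

$$\psi=\varphi_{k-2}+\alpha_k\eta_{k-1}/q=(1-\alpha_k)\varphi_{k-2}+\alpha_k\varphi_{k-1}/q.$$

The first expression for $\psi$ gives the bounds on $W$ and its derivatives. The second expression and Lemma 4.1 give $D\psi\,v\ge3/(4q)$. As $D\alpha_k\,v=0$, we obtain $|DW\,v|\ge3/(4q)$. For $k=1$, we have $|DW\,v|=|E'(s)|\ge1$. □

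We now recall Sperner's problem. For an integer $N\ge1$ and $\sigma\in\mathbb R^2$, let

$$\beta_0(\sigma)=N-\sigma_1-\sigma_2,\qquad\beta_1(\sigma)=\sigma_1,\qquad\beta_2(\sigma)=\sigma_2.$$

Let $\mathcal T$ be the triangle where all three are nonnegative. The lines on which some $\beta_j$ is an integer divide the plane into closed triangular *cells*. A *Sperner coloring* gives each $p\in\mathcal T\cap\mathbb Z^2$ a color $j\in\{0,1,2\}$ with $\beta_j(p)>0$. The task is to find a cell of $\mathcal T$ whose vertices have all three colors. We use the following result of Friedl, Ivanyos, Santha, and Verhoeven [16, Theorem 8].

> A randomized algorithm that finds such a cell with probability at least $2/3$ for every Sperner coloring needs $\Omega(\sqrt N)$ color queries.

**Lemma 4.3.** *Let $n$ be sufficiently large, $m=\lfloor(n-2)/4\rfloor$, $q\ge n$, and $N\le q^{m-5}$. There is a moderate $P\ge1$ such that each Sperner coloring determines a $C^2$ map $F=(C,G):\mathbb R^n\to\mathbb R^2\times\mathbb R^{n-2}$ with the following properties.*

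1. *$\|F(x)-x\|$, $\|DF(x)\|$, and the Lipschitz constant of $DF$ are at most $P$.*
2. *At every point, $\|DG^T\lambda\|\ge\|\lambda\|/P$ for all $\lambda$, and some unit vector $\hat v\in\ker DG$ satisfies $\|DC\,\hat v\|\ge1/P$.*
3. *Three color queries suffice to evaluate $F$ and $DF$. From a point with $\|F\|\le1/6$, a three-colored cell of $\mathcal T$ is obtained with $O(1)$ further queries.*

*Proof.* Extend the coloring to $\mathbb Z^2$ by giving each $p\notin\mathcal T$ the least color $j$ with $\beta_j(p)>0$. Let

$$g_0=(-1,-1),\qquad g_1=(2,-1),\qquad g_2=(-1,2),$$

and let $\ell_j$ be the linear part of $\beta_j$. Then $\ell_j(g_l)=-1$ whenever $l\ne j$. Put

$$B(\sigma)=\prod_{j=0}^2\big(1-\ell_j(\sigma)^2\big)_+^3,\qquad h(\sigma)=\frac{\sum_{p\in\mathbb Z^2}B(\sigma-p)\,g_{\mathrm{color}(p)}}{\sum_{p\in\mathbb Z^2}B(\sigma-p)}.$$

The denominator is continuous, periodic, and positive. Hence $h$ is $C^2$, and $h$ and its first two derivatives are bounded by an absolute constant. On any cell, only the three vertices of that cell contribute to $h$ and its derivatives.

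If $\sigma$ lies in no three-colored cell of $\mathcal T$, then for some $j$,

$$\ell_j(h(\sigma))=-1,\qquad\ell_j(\sigma)\le N. \tag{4.6}$$

Indeed, for $\sigma\in\mathcal T$, take a color missing from a cell of $\mathcal T$ containing $\sigma$. For $\sigma\notin\mathcal T$, take $j$ with $\beta_j(\sigma)<0$. The vertices of a cell containing $\sigma$ then have $\beta_j\le0$, so none has color $j$. Also $\ell_j(\sigma)\le\beta_j(\sigma)<0$.

Use two copies $y=(s,z)$ and $y'=(s',z')$ of the chain. Write $x=(s,s',z,z',u)$, where $u$ holds the at most three remaining coordinates. Define

$$G(x)=\big(w(y),\,w(y'),\,u\big),\qquad\sigma(x)=q^{-4}\big(\Phi(y),\Phi(y')\big),$$

$$C(x)=(s,s')+4qW(y)+q^3\alpha_m(y)\alpha_m(y')\,h(\sigma(x)). \tag{4.7}$$

The last term is taken to be zero where $\sigma$ is undefined. It is $C^2$ by (4.2). Lemmas 4.1 and 4.2 give property 1 and the first half of property 2.

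Differentiate (4.7) in the direction that moves $y$ by $v$ and fixes $y'$ and $u$. This direction lies in $\ker DG$. The first term has derivative of norm at most $1$, and the second has derivative of norm at least $3$. The derivative of the third is zero if $y$ has level less than $m$. At level $m$ we have $D\alpha_m\,v=0$ and $D\Phi\,v=1$, so its norm is $O(1/q)$, which is at most $1$ for large $n$. The derivative of $C$ thus has norm at least $1$. Normalizing $v$ completes property 2.

The cost of an evaluation is clear from the formula for $h$. Finally, suppose that $\|F(x)\|\le1/6$. By (4.3), both gates in (4.7) equal $1$, and $\sigma=\sigma(x)$ is defined. If (4.6) held for some $j$, then (4.3) would give

$$\ell_j(s,s')\le q^{5-m}\ell_j(\sigma)+2\le3,$$

and therefore

$$\ell_j(C(x))\le3+64\sqrt2\,q^2-q^3\le-1$$

for $q\ge100$. This contradicts $\|C(x)\|\le1/6$. So $\sigma$ lies in a three-colored cell of $\mathcal T$, and at most six cells need to be inspected. □

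**Lemma 4.4.** *Let $F$ and $P$ be as in Lemma 4.3, and put $\delta=1/(100n^2P^2)$ and $\mu=\delta/(100nP)$. There is an invertible matrix $T$, independent of the coloring, for which*

$$c(x)=P^{-1}TF(PT^{-1}x)$$

*satisfies (1.3) with $L=P^2/\delta^2$ and has the following property:*

$$\text{at each point, at most one partition with }|S_1|=1\text{ fails to be }\mu\text{-regular.} \tag{4.8}$$

*Moreover, $\|c(x)\|\le\delta/(6P)$ implies $\|F(PT^{-1}x)\|\le1/6$.*

*Proof.* Let $u_i=(\cos(\pi i/n),\sin(\pi i/n))$ for $i=1,\dots,n$. The $n\times2$ matrix with rows $\sqrt{2/n}\,u_i$ has orthonormal columns. Complete it to an orthogonal matrix $Q$, and set $T=Q\operatorname{diag}(\delta,\delta,1,\dots,1)$. Since $\|T\|=1$ and $\|T^{-1}\|=1/\delta$, all assertions except (4.8) follow directly.

Fix $x$, and evaluate $DF$ at $PT^{-1}x$, so that $J=T\,DF\,T^{-1}$. Let $d$ be the unit vector in the direction of $DC\,\hat v$. Suppose that $S_1=\{i\}$ is not $\mu$-regular. Then there is a unit vector $\lambda\in\mathbb R^n$ with $\lambda_i=0$ and $\|J^T\lambda\|<\mu$. Write $Q^T\lambda=(\xi,\xi')$ with $\xi\in\mathbb R^2$. Then

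$$\|\delta\,DC^T\xi+DG^T\xi'\|=\|T^TJ^T\lambda\|<\mu. \tag{4.9}$$

By Lemma 4.3,

$$\|\xi'\|\le P(\mu+\delta P)\le\frac1{50n^2},$$

so $\|\xi\|\ge1/2$. Taking the inner product of the vector in (4.9) with $\hat v$ gives $|\xi\cdot d|\le P\mu/\delta=1/(100n)$. The condition $\lambda_i=0$ gives $|\xi\cdot u_i|\le\sqrt{n/2}\,\|\xi'\|\le1/(50n)$.

Unit vectors $d,d'$ in the plane satisfy $\|\xi\|\,|\det(d,d')|\le|\xi\cdot d|+|\xi\cdot d'|$. Hence $|\det(d,u_i)|\le3/(50n)$. If two distinct indices $i,j$ both failed, it would follow that $|\det(u_i,u_j)|\le6/(50n)$. This is impossible, since $|\det(u_i,u_j)|\ge\sin(\pi/n)\ge2/n$. □

**Theorem 4.5.** *There are absolute constants $n_*,p_*,\gamma>0$ with the following property. For $n\ge n_*$ and $\kappa\ge n^{p_*}$, there are $L>0$ and $\mu\in(0,1]$ with $(1+L)/\mu^2=\kappa$ for which the following holds. Any randomized method that finds a $(1/\kappa)$-root with probability at least $2/3$, for every $C^2$ system satisfying (1.3) and (4.8), needs at least $\kappa^{\gamma n}$ evaluations in the worst case.*

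*Proof.* In Lemma 4.4, the numbers $(1+L)/\mu^2$ and $6P/\delta$ are moderate. Choose $p_*$ so that both are at most $q^{p_*}$. Take $q=\lfloor\kappa^{1/p_*}\rfloor\ge n$ and $N=q^{m-5}$, and enlarge $L$ until $(1+L)/\mu^2=\kappa$.

Since $1/\kappa\le\delta/(6P)$, a method using $V$ evaluations solves Sperner's problem with $3V+O(1)$ color queries. Consequently $V=\Omega(q^{(m-5)/2})$. Here $q\ge\kappa^{1/(2p_*)}$ and $m\ge(n-5)/4$, so $V\ge\kappa^{\gamma n}$ for suitable $\gamma$ and $n_*$. □

**Corollary 4.6.** *Let $\mathcal P$ be a nonempty family of subsets of $\{1,\dots,n\}$. Consider the systems satisfying (1.3) for which, at each point, some $S_1\in\mathcal P$ gives a $\mu$-regular partition.*

1. *If $|\bigcup\mathcal P|\le1$, the bound of Theorem 3.3 holds.*
2. *If $|\bigcup\mathcal P|\ge2$, $n\ge n_*$, and $\kappa\ge n^{p_*}$, then finding a $(1/\kappa)$-root takes $\kappa^{\Theta(n)}$ evaluations in the worst case over systems with $(1+L)/\mu^2=\kappa$. This holds for deterministic and for randomized methods.*

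*Proof.* Enlarging $S_1$ preserves regularity. In the first case, one fixed singleton is therefore regular everywhere.

In the second case, choose distinct $i,j\in\bigcup\mathcal P$. Under (4.8), one of $\{i\}$ and $\{j\}$ is regular at each point, and so is any member of $\mathcal P$ containing it. Theorem 4.5 gives the lower bound.

For the upper bound, evaluate $c$ on an $(\varepsilon/M)$-net of the unit ball, with $M$ as in (3.2). Such a net contains an $\varepsilon$-root and can be chosen with at most $(1+2M/\varepsilon)^n$ points. This is $\kappa^{O(n)}$ when $\varepsilon=1/\kappa$. □

*Remark 4.7.* Under (4.8), *every* partition with $|S_1|\ge2$ is regular at *every* point. The lower bound therefore holds even if the constraints are uniformly regular under the sorting rule of [6, 7] with two or more objective equations.

*Remark 4.8.* The construction is explicit. With $q=n$ and a Boolean circuit for the coloring, $c$ and $J$ can be computed to any precision in polynomial time. Sperner's problem with a circuit as input is PPAD-complete [17]. Hence root finding under (1.3) and (4.8) is PPAD-hard, with $\kappa$ and $1/\varepsilon$ polynomial in $n$.

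## 5. Examples

The following examples are analytic; we report no computations.

*Example 5.1.* Consider the system $c_1=x+3y^2$, $c_2=(x-1)y$ from [7, Example 4.1]. Newton iterates that start on the line $x=1$ never leave it, while the only root is the origin. Take $c_2$ as the free equation. Then $\|\nabla c_1\|\ge1$ everywhere. The points $(-3,1)$ and $(-3,-1)$ are feasible, and $c_2$ takes the values $-4$ and $4$ there. Theorem 3.2 applies with $\mu=1$ and $\Delta=3$.

*Example 5.2 (exponentially long paths).* Let $q=m\ge3$ and $c(s,z)=(s,w(s,z))$, so that $n=2m+1$. By Lemma 4.1, after scaling by $\sqrt m$ this system satisfies the hypotheses of Theorem 3.3 with $\kappa=n^{O(1)}$. Its unique root is the feasible point with $s=0$.

Let $x_0$ be the feasible point with $s=1$. The values of $\Phi$ at $x_0$ and at the root differ by $m^{m-1}$, and $\|\nabla\Phi\|\le4/3$ wherever $\|w\|\le1/6$. Hence every path between them that keeps $\|w\|\le1/6$ has length at least $\frac34m^{m-1}$. This includes the path of the Newton homotopy $c(x)=\lambda c(x_0)$. Algorithm 2.1 needs only polynomially many evaluations, because it repeatedly returns to points far from feasibility.

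*Example 5.3 (the sign change is needed).* Keep the constraints $w=0$ and take

$$c_1=1-\alpha_m\big(1-(\Phi-2r)^2\big)_+^3$$

for an unknown $r\in\{1,\dots,q^{m-1}\}$, with $c_1=1$ where $\Phi$ is undefined. There is a root at $w=0$, $\Phi=2r$. Every $\frac12$-root has $|\Phi-2r|<1$. An evaluation reveals nothing about $r$ unless this inequality holds, and at any given point it holds for at most one $r$. Thus $\Omega(q^{m-1})$ evaluations are required. Assumption (A3) cannot be replaced by the mere existence of a root.

Three questions remain open. We do not know whether the quadratic dependence on $\kappa$ in Theorem 3.3 is optimal. We also do not know whether the lower bound persists if $J$ is required to be nonsingular everywhere, with no quantitative bound on its inverse. Finally, our results do not cover the hypothesis that, at each point, removing the single equation of largest residual leaves a regular system.
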